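# Limits of Tree-by-Tree Kemeny Constant Estimation on Static and Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liao, Li and Wang estimate the Kemeny constant to relative error $\epsilon$ from $O(\bar d^2\Delta^2/\epsilon^2)$ uniform spanning trees, where $\bar d$ is the average degree and $\Delta$ the diameter. We study how far this can be improved. We first prove that their algorithm needs only $O(\bar d\Delta/\epsilon^2)$ trees.

Our main result is a nearly matching lower bound for estimators that read one tree at a time. Such an estimator knows the degrees and the BFS trees from a highest-degree node. It may revisit trees, probe the graph and compute without limit, but it asks at most $n^\alpha$ questions, for a small absolute constant $\alpha$. We show that it needs $\Omega(\bar d\Delta/(\epsilon^2\log^2 n))$ trees in the worst case. This holds when $\bar d\ge4$, $\Delta\ge C\log^2 n$, $\epsilon$ is below a constant, and $\bar d,\Delta,1/\epsilon\le n^\alpha$. For sample averages under mean squared error, the logarithms disappear.

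Finally, we give planar graphs on which the link-cut maintenance method of Li et al. needs exponentially many samples in the number of insertions, however the samples are averaged. This refutes the error guarantee stated for that method.

## 1 Introduction

The Kemeny constant (KC) is the mean time that a random walk takes to reach a target drawn from its stationary distribution. It can be approximated with Laplacian solvers [4], with loop-erased walks [3, 5], or with uniform spanning trees (USTs) [1, 3].

The algorithm TTF of Li et al. [1] takes the last route. It fixes a BFS tree, compares each sampled UST with it by *path mapping*, and reduces the sample to one number. Samples can therefore be processed in parallel and then discarded. The proved sample size is of order $\bar d^2\Delta^2/\epsilon^2$. It is natural to ask whether the factors $\bar d$ and $\Delta$ come from the analysis, from path mapping, or from treating the trees separately.

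We show that one factor $\bar d\Delta$ comes from the analysis. The other is, up to logarithms, the price of treating the trees separately. Our contributions are as follows.

**A Sharper Analysis of Path Mapping.** On every connected graph, $O(\bar d\Delta/\epsilon^2)$ trees suffice for TTF, with no change to the algorithm (Theorem 3.1).

**A Lower Bound for Tree-by-Tree Estimators.** We allow adaptive yes/no questions about individual trees, together with local graph queries. Let $M$ bound the number of questions and the parameters $\bar d,\Delta,1/\epsilon$. For $\bar d\ge4$, $\Delta\ge C\log^2M$, small $\epsilon$ and $n\ge M^C$, we prove that $\Omega(\bar d\Delta/(\epsilon^2\log^2M))$ trees are necessary (Theorem 3.3). The bound is unconditional, and it covers biased, nonlinear and multi-pass methods. For averages of an arbitrary per-tree statistic, on sufficiently large graphs and under mean squared error, the optimal sample size is $\Theta(\bar d\Delta/\epsilon^2)$ (Theorem 3.4).

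**An Exponential Lower Bound for Link-Cut Maintenance.** We construct $T$ insertions after which, with probability at least $1-\omega e^{-T/8}$, all $\omega$ trees kept by the method ISM of [1] overestimate KC by a factor $\Omega(\Delta)$ (Theorem 4.1).

## 2 Preliminaries

### 2.1 Notations and Concepts

Input graphs are simple, connected and undirected, with $n\ge2$ nodes and $m$ edges.

| Notation | Description |
|---|---|
| $d(v)$, $\pi_v$ | the degree of $v$, and $d(v)/2m$ |
| $\mathrm{vol}(U)$ | the sum of the degrees in $U$ |
| $R(u,w)$ | effective resistance |
| $\kappa$ | the Kemeny constant |
| $r$, $\tau_0$ | the root, and a BFS tree from it |
| $\omega$ | the number of sampled trees |
| $\mathcal G(n,\bar d,\Delta)$ | graphs on $[n]$ with average degree at most $\bar d$ and diameter at most $\Delta$ |

We use standard facts about electrical networks [6]. The resistance $R(u,w)$ is the minimum energy of a unit flow from $u$ to $w$, and the minimizer, the unit current, is acyclic. Resistance is a metric, is at most the graph distance, and does not increase under contraction.

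Draw a spanning tree with probability proportional to the product of its conductances $c_e$. Then an edge $e$ is present with probability $c_eR(e)$, and distinct edges are negatively correlated. The expected signed indicator of the tree path from $u$ to $w$ is the unit current.

The commute time identity gives
$$\kappa=m\sum_{u,w}\pi_u\pi_wR(u,w).\tag{1}$$
We also have
$$n/4\le\kappa\le m\Delta,\qquad \kappa\le\sum_ud(u)R(u,r).\tag{2}$$
The upper bounds follow from (1). For the lower bound, $\kappa$ is the sum of the reciprocals of the $n-1$ nonzero eigenvalues of the normalized Laplacian [19]. These eigenvalues sum to $n$, so $\kappa\ge(n-1)^2/n$.

For distributions $P,P'$ we use $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker) and $\|\sqrt P-\sqrt{P'}\|_2^2\le\min(2\,\mathrm{TV},\mathrm{KL})$.

### 2.2 Existing Bounds and the Tree-by-Tree Model

**Path Mapping.** Let $\mathcal P_u$ and $\mathcal P^\tau_u$ be the paths from $u$ to $r$ in $\tau_0$ and in a spanning tree $\tau$. TTF averages
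$$\hat\kappa(\tau)=\frac1{2m}\sum_ud(u)\sum_{e\in\mathcal P_u\cap\mathcal P_u^\tau}\pm\,\mathrm{vol}(T_1(e))\tag{3}$$
over independent USTs. Here $T_1(e)$ is the component of $r$ in $\tau-e$, and the sign is positive when both paths cross $e$ in the same direction.

Li et al. prove that $\mathbb E\hat\kappa=\kappa$. Their sample size $2\bar d^2\Delta^2\epsilon^{-2}\ln(2/p_f)$, for failure probability $p_f$, uses only the range of $\hat\kappa$. Their default root is a node of highest degree.

**Definition 2.1 (Tree-by-Tree Estimator).** The *free information* consists of the degrees, a node $r$ of maximum degree, and all edges whose ends are at different distances from $r$. A tree-by-tree estimator receives this information and has access to independent USTs $\tau_1,\dots,\tau_\omega$. It makes at most $B$ adaptive queries, each asking for one of the following:

- the value of an arbitrary Boolean function of a single tree $\tau_i$;
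- whether a given pair of nodes is an edge;
- a uniformly random neighbor of a given node.

Its computation and randomness are unrestricted.

The free information contains every BFS tree from $r$. Since $2m\hat\kappa$ is a polynomially bounded integer, TTF with its default root has $B=O(\omega\log n)$. An algorithm that makes $p$ passes over the samples, carrying $s$ bits from one tree to the next, has $B=p\omega s$.

## 3 KC Estimation on Static Graphs

We first sharpen the analysis of TTF. We then state the lower bounds, construct the hard graphs, and give the proofs.

### 3.1 A New Error Bound for Path Mapping

**Theorem 3.1 (Error Bound of TTF).** For every graph, root and BFS tree, $\mathbb E\hat\kappa^2\le4m\Delta\kappa$. If $0<\epsilon\le1$ and $\omega\ge20\bar d\Delta\epsilon^{-2}\ln(2/p_f)$, then TTF has relative error at most $\epsilon$ with probability at least $1-p_f$.

The proof uses a spanning tree form of a variance bound known from volume sampling [7, 8]. We include its Cauchy–Binet proof for completeness.

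**Lemma 3.2.** In a connected multigraph with oriented edges, let $\gamma$ be the signed indicator of the UST path from $s$ to $t\ne s$. Then $\mathbb E\langle a,\gamma\rangle^2\le R(s,t)\|a\|^2$ for all $a\in\mathbb R^E$.

*Proof.* Let $\mathbf A$ be the edge–node incidence matrix without column $t$, so that $\mathbf A^\top\gamma=e_s$. Put $\mathbf L=\mathbf A^\top\mathbf A$ and $R=R(s,t)=(\mathbf L^{-1})_{ss}$. Write $a=\mathbf Ax+a_0$ with $\mathbf A^\top a_0=0$.

Then $\langle\mathbf Ax,\gamma\rangle=x_s$ is constant, and $x_s^2\le R\|\mathbf Ax\|^2$ by Cauchy–Schwarz. Also $\mathbb E\langle a_0,\gamma\rangle=0$, because $\mathbb E\gamma=\mathbf A\mathbf L^{-1}e_s$. It therefore suffices to treat $a_0$.

The Gram determinant of the columns of
$$\begin{pmatrix}\mathbf A&a_0\\ e_s^\top&0\end{pmatrix}$$
is $(1+R)\|a_0\|^2\det\mathbf L$. Without the last row it is $\|a_0\|^2\det\mathbf L$. By Cauchy–Binet, the squared maximal minors that use the last row sum to $R\|a_0\|^2\det\mathbf L$.

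Consider the minor formed by a spanning tree and the last row. Subtracting the $\gamma$-combination of the tree rows from the last row shows that it equals $\pm\langle a_0,\gamma\rangle$. There are $\det\mathbf L$ spanning trees, so $\mathbb E\langle a_0,\gamma\rangle^2\le R\|a_0\|^2$. ∎

*Proof of Theorem 3.1.* Let $a_u$ be the signed indicator of $\mathcal P_u$. Let $\gamma_{uw}$ be that of the part of $\mathcal P^\tau_u$ before it first meets $\mathcal P_w^\tau$. An edge $e\in\mathcal P_u^\tau$ lies in this part exactly when $w\in T_1(e)$. Thus
$$\hat\kappa=2m\sum_{u,w}\pi_u\pi_w\langle a_u,\gamma_{uw}\rangle .$$

Condition on $\mathcal P_w^\tau$ and contract this path. The rest of $\tau$ is a UST of the contracted graph, and $\gamma_{uw}$ is its path from $u$ to the contracted node. The resistance between these two nodes is at most $R(u,w)$, and $\|a_u\|^2\le\Delta$. Lemma 3.2 gives $\mathbb E\langle a_u,\gamma_{uw}\rangle^2\le\Delta R(u,w)$. By Jensen's inequality and (1), $\mathbb E\hat\kappa^2\le4m\Delta\kappa$.

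Since $|\hat\kappa-\kappa|\le3m\Delta$, Bernstein's inequality bounds the failure probability by $2\exp(-\omega\epsilon^2\kappa/(10m\Delta))$. Finally, $m/\kappa\le2\bar d$ by (2). ∎

### 3.2 The Lower Bounds

In both theorems, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large one.

**Theorem 3.3 (Tree-by-Tree Estimators).** Suppose that
$$M\ge C,\quad 4\le\bar d\le M,\quad C\log^2M\le\Delta\le M,\quad 1/M\le\epsilon\le c,\quad n\ge M^C.$$
If a tree-by-tree estimator with $B\le M$ has relative error at most $\epsilon$ with probability at least $2/3$ on every graph in $\mathcal G(n,\bar d,\Delta)$, then
$$\omega\ge\frac{c\,\bar d\,\Delta}{\epsilon^2\log^2M}.$$

**Theorem 3.4 (Sample Averages).** Suppose that $\bar d\ge4$, $\Delta\ge C$, $0<\epsilon\le c$ and $n\ge(\bar d\Delta)^C$. Let $g$ be any real function of a tree and the free information, and let $\tilde\kappa=\frac1\omega\sum_ig(\tau_i)$. If $\mathbb E(\tilde\kappa-\kappa)^2\le\epsilon^2\kappa^2$ on every graph in $\mathcal G(n,\bar d,\Delta)$, then $\omega\ge c\bar d\Delta/\epsilon^2$.

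**High-Level Idea.** The hard graph contains a chain of dense clusters, with $2k$ edges between consecutive clusters. Estimating KC amounts to estimating $k$, and the trees reveal $k$ in two ways.

1. *Collisions.* Two trees may cross a gap by the same edge. We make the chain so long that finding such a coincidence is a hard communication problem.
2. *Detours.* A tree may skip a gap by using the known BFS tree. We shape the BFS tree so that this has probability $O(\log^2M/(\bar d\Delta))$.

An estimator that cannot find collisions must wait for about $1/\epsilon^2$ detours.

### 3.3 The Hard Graphs

Fix an integer $H\ge1$ with $\Delta\ge60H^2$, and set
$$h=\lfloor\bar d/4\rfloor,\quad \ell=2^H-1,\quad k_0=h\ell,\quad \lambda=\Big\lfloor\frac{\Delta-4}{2H}\Big\rfloor,\quad D=\lambda H,\quad \eta=\frac{3H}{\lambda h}.$$
Since $\lambda\ge\Delta/(4H)$ and $h\ge\max(1,\bar d/8)$,
$$\eta\le\min\Big(\frac15,\ \frac{96H^2}{\bar d\Delta}\Big).\tag{4}$$
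Let $K\ge2k_0$, $N$ and $k\in[k_0,2k_0]$ be integers. The *core* of a *$k$-instance* has four parts.

- **Clusters.** Each of $W_0,\dots,W_\ell$ is a complete bipartite graph between $4K+1$ *hubs* and $N$ other nodes. One hub of $W_j$ is its *port* $p_j$.
- **Links.** Link $j\in[\ell]$ consists of $K$ *switches*. A switch has two hubs $a,a'$ in $W_{j-1}$ and two hubs $b,b'$ in $W_j$. Switches are disjoint and avoid the ports. A switch is either *crossed*, with edges $ab,a'b'$, or *straight*, with edges $aa',bb'$. The set $I_j\subseteq[K]$ of crossed switches has size $k$.
- **Highway.** Take a complete binary tree of height $H$ with root $r$ and leaves $p_0,\dots,p_\ell$, in this order. Replace each edge by a path of length $\lambda$.
- **Bundle.** Join $r$ to $p_0$ by $hD$ internally disjoint paths of length $D$. Their joint conductance is $h$.

Let $E_0$ be the set of switch, highway and bundle edges. Put $q=|E_0|$, which does not depend on $N$. Let $Q$ be the number of core edges, and put $\xi=2(\ell+1)/N$. We require
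$$\xi\le\frac1{100hk_0},\qquad n\ge10^5k_0Q\Delta.\tag{5}$$

Finally, attach two *pads* $K_{h,n_1}$ and $K_{h,n_2}$ by identifying one node on the side of size $h$ with $r$ and with $p_\ell$, respectively. Take $n_2=\lceil n/4\rceil$, and choose $n_1$ so that there are $n$ nodes in total. By (5), $n_1\ge n/2$.

Then $hn/2\le m\le2hn$, and $r$ is the unique node of maximum degree. Every node is within distance $D+2$ of $r$, so the graph belongs to $\mathcal G(n,\bar d,\Delta)$. Every hub in a switch has degree $N+1$ and distance exactly $D+2$ from $r$. Hence *the free information depends on neither $k$ nor the sets $I_j$*.

The *skeleton* $S_k$ is the core with every cluster contracted to its port and loops deleted. We regard each link as a single edge of conductance $2k$, which makes sense for real $k$ as well. Let $\mu_k$ be the law of the weighted random spanning tree of $S_k$.

**Lemma 3.5 (Skeleton).** If $k=(1+\delta)k_0$ with $0\le\delta\le1$, then
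$$\mathrm{KL}(\mu_{k_0}\|\mu_k)\le\frac{\delta^2\eta}2,\qquad R_{S_{k_0}}(r,p_\ell)-R_{S_k}(r,p_\ell)\ge\frac{\delta}{16h}.$$

*Proof.* Consider first any real $k\ge k_0$. Eliminating all nodes except $r,p_0,\dots,p_\ell$ preserves the resistances among them and leaves a Laplacian $\mathbf L_1+\mathbf L_2$. Here $\mathbf L_1$ belongs to the path $r,p_0,\dots,p_\ell$ with conductances $h,2k,\dots,2k$. The form $x^\top\mathbf L_2x$ is the least energy of an extension of $x$ to the highway.

One extension gives each branching node other than $r$ the value of its leftmost leaf, and interpolates linearly along the paths. Hence $\mathbf L_2$ is dominated by the Laplacian of the following edges, each of conductance $1/\lambda$:

- $rp_0$ and $rp_{2^{H-1}}$;
- for every other branching node, an edge between the leftmost leaves of its two subtrees.

Edges arising at the same height span disjoint sets of links. Summing the $\mathbf L_1$-resistances across all these edges gives
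$$\mathrm{Tr}(\mathbf L_1^\dagger\mathbf L_2)\le\frac1\lambda\Big(\frac{H\ell}{2k}+\frac2h\Big)\le\eta.\tag{6}$$

Let $Z$ be the number of links missing from a tree drawn from $\mu_k$. Then $\mathbb EZ=\sum_j(1-2kR(p_{j-1},p_j))$. Adding the nonnegative term $1-hR(r,p_0)$, we obtain
$$\mathbb EZ\le\ell+1-\mathrm{Tr}\big((\mathbf L_1+\mathbf L_2)^\dagger\mathbf L_1\big)=\mathrm{Tr}\big((\mathbf L_1+\mathbf L_2)^\dagger\mathbf L_2\big)\le\eta .$$
By negative correlation, $\mathrm{Var}\,Z\le\mathbb EZ\le\eta$.

With $t=\ln(2k)$, we have $\mu_k(\sigma)=e^{-tZ(\sigma)-\psi(t)}$ for a normalizer $\psi$, and $\psi''=\mathrm{Var}\,Z$. Taylor's theorem at $t_0=\ln(2k_0)$ proves the first claim:
$$\mathrm{KL}(\mu_{k_0}\|\mu_k)=\psi(t)-\psi(t_0)-(t-t_0)\psi'(t_0)\le\tfrac12\eta\ln^2(1+\delta).$$

For the second claim, (6) implies $\mathbf L_2\preceq\eta\mathbf L_1$. Therefore
$$R_{S_{k_0}}(r,p_\ell)\ge\frac{1/h+\ell/(2k_0)}{1+\eta}\ge\frac5{4h}.$$
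Send the unit current from $r$ to $p_\ell$ in $S_{k_0}$. At most one unit passes through the bundle, so the voltage drops by at most $1/h$ from $r$ to $p_0$. It thus drops by at least $1/(4h)$ along the links.

The links have total resistance $1/(2h)$, so by Cauchy–Schwarz their energy is at least $1/(8h)$. The same flow in $S_k$ saves a fraction $\delta/(1+\delta)\ge\delta/2$ of this energy. ∎

**Lemma 3.6 (Clusters).** Let $G$ be a $k$-instance. If each of $x,y$ is a hub or a node of the highway or bundle, then
$$R_{S_k}(x,y)\le R_G(x,y)\le R_{S_k}(x,y)+\xi.$$
With probability at least $1-q\xi$, a UST of $G$ contains a spanning tree of every $W_j$.

*Proof.* The pads hang from cut nodes and can be ignored. The left inequality follows by contraction.

For the right one, place the unit current of $S_k$ on $E_0$, splitting the current of each link evenly among its $2k$ crossing edges. Use the zero flow if $x,y$ share a cluster. Let $s_a$ be the resulting excess at hub $a$, counting the unit injected at $x$ and removed at $y$.

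In each cluster the excesses sum to zero. Their positive parts sum to at most one, since the current is acyclic. Sending $s_a/N$ from each hub $a$ to each of the $N$ other nodes restores conservation. This costs energy $\sum_as_a^2/N\le2/N$ per cluster, and hence at most $\xi$ in total.

Every spanning tree of $G$ has at least $|V(S_k)|-1$ edges in $E_0$, with equality exactly when it contains a spanning tree of every $W_j$. The expected number of such edges is
$$\sum_{e\in E_0}R_G(e)\le\sum_{e\in E_0}R_{S_k}(e)+q\xi=|V(S_k)|-1+q\xi.$$
Markov's inequality finishes the proof. ∎

**Lemma 3.7 (Gap in KC).** Every instance has $\kappa\le13n$. If $G$ is a $k_0$-instance and $G'$ is a $(1+\delta)k_0$-instance with $\delta>0$, then $\kappa(G)-\kappa(G')\ge\delta n/2000$.

*Proof.* Nodes outside the pads have total degree at most $2Q$. Pairs involving such a node therefore contribute between $0$ and $2Q\Delta$ to (1).

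In $K_{h,n_i}$, an edge has resistance $(h+n_i-1)/(hn_i)$, and two nodes on the side of size $h$ have resistance $2/n_i$. So every pad node is within resistance $2/h$ of its attachment node. Also $R(r,p_\ell)\le3/(2h)+\xi\le2/h$. Thus $\kappa\le6m/h+2Q\Delta\le13n$.

Resistances within a pad are the same in $G$ and $G'$. Resistances between the two pads differ by $R_G(r,p_\ell)-R_{G'}(r,p_\ell)$, which is at least $\delta/(16h)-\xi$ by Lemmas 3.5 and 3.6. Each pad has stationary mass at least $1/8$, and $2m\ge hn$. Using $\delta\ge1/k_0$ and (5),
$$\kappa(G)-\kappa(G')\ge\frac{hn}{64}\Big(\frac\delta{16h}-\xi\Big)-2Q\Delta\ge\frac{\delta n}{2000}.\qquad∎$$

**Ideal Samples.** Conditioned on the event in Lemma 3.6, a UST can be generated from the following independent ingredients:

- a skeleton tree $\sigma\sim\mu_k$;
- a UST of each cluster and each pad, and a fair coin for each link;
- for each link $j$, a *label* drawn uniformly from $I_j$.

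For every link in $\sigma$, the label selects a switch, and the coin selects one of its two crossing edges. We call this list an *ideal sample*. The rule that turns it into a tree does not involve $k$ or the sets $I_j$. The resulting tree is within total variation $q\xi$ of a UST.

### 3.4 Hiding the Collisions

The labels of $\omega$ ideal samples form an array $X\in[K]^{\omega\times\ell}$, with one row per tree. Under the *hidden law*, the $I_j$ are independent uniform $k$-subsets of $[K]$, and each $X_{ij}$ is drawn independently from $I_j$. Under the *fresh law*, all entries are independent and uniform on $[K]$.

**Lemma 3.8 (Labels).** Let $4\le\ell\le k\le K$. Suppose that a procedure adaptively asks $b\ge1$ Boolean questions, each about one row of $X$. The distributions of its answers under the two laws are within total variation
$$\ell k^2/K+\sqrt{\omega^5b/\ell}.$$

*Proof.* By fixing its coins, we may assume that the procedure is deterministic.

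Generate each $I_j$ as a list of $k$ independent uniform elements, and let each row pick a uniform position in the list. This changes the hidden law by at most $\ell k^2/K$, which bounds the probability that some list has a repetition.

The columns are now independent. Call a column *tied* if two rows pick the same position. An untied column is uniform on $[K]^\omega$. A tied column has some law $\nu$ whose one-dimensional marginals are uniform. The expected number of tied columns is at most $\ell\omega^2/k\le\omega^2$.

Let $\Pi_t$ be the law of the answers when a uniformly random set of $t$ columns is tied. We claim that
$$\mathrm{TV}(\Pi_t,\Pi_{t+1})\le\sqrt{\frac{\omega b}{2(\ell-t)}}.\tag{7}$$

Fix $t$ tied columns and their contents, and let all other entries be independent and uniform. Let $Y$ be the answer sequence. The event $Y=y$ has the form "row $i$ lies in $A_i$ for every $i$".

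For a remaining column $j$, let $\varphi_{ij}$ be the density of $X_{ij}$ given $Y=y$, relative to the uniform law. Let $\theta_{ij}(y)$ be the total variation distance of this conditional law from uniform. Equivalently, $\theta_{ij}(y)$ is the uniform average of $(1-\varphi_{ij})_+$. If column $j$ is drawn from $\nu$ instead, the product form shows that the probability of $y$ is multiplied by
$$\mathbb E_{x\sim\nu}\prod_i\varphi_{ij}(x_i)\ \ge\ \mathbb E_{x\sim\nu}\Big[1-\sum_i\big(1-\varphi_{ij}(x_i)\big)_+\Big]=1-\sum_i\theta_{ij}(y).$$

By Pinsker's and Jensen's inequalities, tying column $j$ therefore moves the law of $Y$ by at most
$$\sum_i\mathbb E\,\theta_{ij}(Y)\le\sum_i\sqrt{\mathsf I(Y;X_{ij})/2},$$
where $\mathsf I$ denotes mutual information. The remaining entries are independent, so $\sum_{i,j}\mathsf I(Y;X_{ij})$ is at most the entropy of $Y$, which is at most $b$. Averaging over the $\ell-t$ choices of $j$ and applying Cauchy–Schwarz gives the bound in (7). Averaging over the fixed columns preserves it.

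It follows that $\mathrm{TV}(\Pi_0,\Pi_t)\le t\sqrt{\omega b/\ell}$ for $t\le\ell/2$. For larger $t$ this bound exceeds one, so it still holds. Taking the expectation over the number of tied columns completes the proof. ∎

### 3.5 Proofs of the Lower Bounds

A *random $k$-instance* has independent uniform sets $I_j$.

*Proof of Theorem 3.3.* We may assume $\omega\le M^4$, since $\bar d\Delta/\epsilon^2\le M^4$.

Take $H=\lceil26\log_2M\rceil+1$, so that $\ell\ge M^{26}$, and take $K=4M^2\ell k_0^2$. Let $N$ be the least integer for which $q\xi\le M^{-5}$ and the first condition in (5) holds. All these parameters are $M^{O(1)}$. Hence the second condition in (5) and $\Delta\ge60H^2$ hold when $C$ is large.

Put $A=6\cdot10^4$ and $k_1=k_0+\lceil A\epsilon k_0\rceil=(1+\delta)k_0$. As $k_0\ge1/\epsilon$, we have $A\epsilon\le\delta\le(A+1)\epsilon\le1$.

By Lemma 3.7, every $k_0$-instance exceeds every $k_1$-instance in KC by at least $30\epsilon n$. A successful estimate errs by at most $13\epsilon n$. So the output laws on random $k_0$- and $k_1$-instances are at total variation distance at least $1/3$. We modify both experiments in three steps.

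**(1) Use ideal samples.** Replace the USTs by trees built from ideal samples. This costs at most $\omega q\xi\le1/M$ in total variation.

**(2) Remove the graph queries.** Answer a neighbor query at a switch hub with a uniform non-hub node of its cluster. This can be coupled with the true answer except with probability $1/N$.

Answer a pair query that depends on switch $s$ of link $j$ as if the switch were crossed exactly when $s\in\{X_{1j},\dots,X_{\omega j}\}$. This takes $\omega$ questions about single rows. All other graph queries do not depend on the instance.

The modified run is determined by the ideal samples and independent coins. Given these, a switch that is not among the labels is crossed with probability at most $k/K$. The step therefore costs at most $B(k/K+1/N)\le2/M$.

**(3) Use fresh labels.** The other ingredients of the ideal samples are independent of the labels, so we may condition on them. What remains is a procedure asking at most $M^5$ questions about single rows. By Lemma 3.8, passing to the fresh law costs at most $M^{-2}+M^{-1/2}$.

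Each experiment has changed by at most $5M^{-1/2}$. The two now differ only in the law of $\omega$ independent skeleton trees. Lemma 3.5 and Pinsker's inequality give
$$\frac13\le10M^{-1/2}+\sqrt{\omega\delta^2\eta/4}.$$
For $M\ge3600$, this yields $\omega\ge1/(9\delta^2\eta)$. The theorem follows from (4), since $\delta=O(\epsilon)$ and $H=O(\log M)$. ∎

*Proof of Theorem 3.4.* Take $H=1$ and $k_1=K=2k_0$. Let $N$ be the least integer for which $q\xi\le\eta$ and the first condition in (5) holds. The core has size $(\bar d\Delta)^{O(1)}$, so the second condition holds too.

Let $P_i$ be the law of one UST of a random $k_i$-instance. A single label is uniform on $[K]$ in both cases. Passing through ideal samples, Lemmas 3.5 and 3.6 give
$$\|\sqrt{P_0}-\sqrt{P_1}\|_2\le2\sqrt{2\eta}+\sqrt{\eta/2}\le4\sqrt\eta.$$

On every instance, the hypothesis says that $(\mathbb Eg-\kappa)^2+\mathrm{Var}(g)/\omega\le\epsilon^2\kappa^2$. Hence $|\mathbb Eg-\kappa|\le13\epsilon n$ and $\mathbb Eg^2\le2(1+\omega\epsilon^2)(13n)^2$. For small $c$, Lemma 3.7 and Cauchy–Schwarz give
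$$\frac n{4000}\le\mathbb E_{P_0}g-\mathbb E_{P_1}g\le4\sqrt\eta\,\sqrt{2\mathbb E_{P_0}g^2+2\mathbb E_{P_1}g^2}.$$
So $1+\omega\epsilon^2=\Omega(1/\eta)=\Omega(\bar d\Delta)$. The additive $1$ is absorbed when $\Delta\ge C$. ∎

**Discussion.** By Theorem 3.1, TTF meets the hypothesis of Theorem 3.4 with $\lceil8\bar d\Delta/\epsilon^2\rceil$ trees. In the range of that theorem, no other per-tree formula in the free information improves the worst case by more than a constant factor.

Now let $n$ be large, $M=n^{1/C}$, and $\bar d,\Delta,1/\epsilon\le M^{1/5}$. Then TTF fits within the query budget of Theorem 3.3, which is therefore tight up to a factor $O(\log^2n)$.

Both lower bounds are asymptotic, and we have not tried to make the exponent $C$ small. They do not apply to methods that compare whole trees, read the whole graph, or inspect the loops erased by Wilson's algorithm.

## 4 KC Estimation on Dynamic Graphs

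When an edge $e$ is inserted, the method ISM of [1] selects $\lceil R(e)\omega\rceil$ of its $\omega$ stored trees. To each it applies *link-cut*, which adds $e$ and removes a uniformly random other edge of the resulting cycle. It then reweights the trees and reports a weighted average of their values $\hat\kappa$.

We let ISM evaluate (3) exactly on the current graph. The following result does not depend on the weights, or on which trees are selected for link-cut.

**Theorem 4.1 (Failure of Link-Cut Maintenance).** For all integers $D\ge48$ and $T\ge2$, there are a graph with $\Theta(TD^3)$ nodes and a fixed sequence of $T$ insertions with the following properties.

1. The graph is always planar, with average degree below $3$ and diameter at most $2D+2$. Its highest-degree node $r$ and the BFS trees from $r$ never change.
2. With probability at least $1-\omega e^{-T/8}$, every stored tree satisfies $\hat\kappa\ge(D/144)\,\kappa$ after the last insertion.

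*Proof.* Attach $D^3$ leaves and $T$ identical gadgets to a root $r$. Gadget $t$ consists of:

- a *thin path* of length $D$ from $r$ to a node $x_t$;
- $D$ internally disjoint paths of length $D$ from $r$ to a node $y_t$;
- $D^3$ leaves attached to $x_t$.

The $t$-th insertion is $x_ty_t$. It joins two nodes of depth $D$, and property 1 follows from the construction. Call $y_t$ and the interior nodes of the paths *light*. In one gadget they have total degree at most $3D^2$, and their depth is at most $D$.

In the final graph, $R(y_t,r)\le1$ and $R(x_t,r)\le2$. The leaves of $x_t$ are within resistance $3$ of $r$. By (2),
$$\kappa\le D^3+T\big(3D^3+2(D^3+2)+3D^3\big)\le9TD^3.$$

Fix a stored tree. Before insertion $t$, it contains the $t$-th thin path, whose edges are bridges. The cycle closed by $x_ty_t$ has $2D$ tree edges, of which $D$ lie on that path. Given the past, the thin path therefore survives with probability at least $1/2$. Later insertions do not affect it.

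The number of surviving thin paths thus dominates a binomial variable with parameters $T$ and $1/2$. By Hoeffding's inequality and a union bound, every stored tree keeps at least $T/4$ thin paths, except with probability $\omega e^{-T/8}$.

Evaluate (3) on such a tree. The light nodes contribute at least $-3TD^3$. Every other node contributes a nonnegative amount, because the tree path from $x_t$ to $r$ uses either the whole thin path or none of it.

Suppose that thin path $t$ survives. Removing one of its edges cuts off only nodes of gadget $t$, so $\mathrm{vol}(T_1(e))\ge m$. Each leaf of $x_t$ then contributes at least $D/2$. Altogether,
$$\hat\kappa\ge\frac T4\cdot D^3\cdot\frac D2-3TD^3\ge\frac{TD^4}{16}\ge\frac D{144}\,\kappa.\qquad∎$$

**Example.** Fix $D=288$. The diameter is bounded, so $O(1/\epsilon^2)$ fresh trees suffice by Theorem 3.1. Yet after $\Theta(n)$ insertions, link-cut needs $2^{\Omega(n)}$ trees to achieve relative error $1/2$ with probability $2/3$.

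Alternatively, take $T=\lceil8\ln(100\omega)\rceil$. For any polynomial sample size, $O(\log n)$ insertions then cause an overestimate by a factor $\Omega((n/\log n)^{1/3})$ with probability at least $0.99$.

**Comparison to [1].** The weights of ISM are nonnegative. In our example they sum to $1$, or to $R(e)>0.9$ if every tree is selected. Theorem 4.1 therefore contradicts the relative-error guarantee stated for ISM. The proof in [1] assumes that the required sample size stays at the same level after updates, and this assumption is what fails. Our result does not affect the one-step expectation identities of [1], and it does not concern their resampling method BSM.

## 5 Related Work

**Spanning Tree Estimators.** Angriman et al. [2] estimate resistances by signed overlaps of UST paths with BFS paths, with a sample size quadratic in the eccentricity of the root. Liao et al. [3] extend the approach to KC. We are not aware of a published lower bound on the number of trees for KC. Estimators that read the whole graph can avoid the factor $\bar d\Delta$ by using Laplacian solvers [4].

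**Lower Bound Techniques.** Query lower bounds for resistances appear in [9, 10], in models without access to USTs. Degree-preserving edge swaps, as in our switches, are a standard device in that area. The highway is modeled on the networks used for distributed lower bounds [11].

Lemma 3.8 is a bound of set-disjointness type, and it draws on the rectangle and information arguments of [12, 13]. Limited communication is known to raise the sample complexity of distribution testing and correlation detection [14, 15]. Our contribution is a graph whose USTs realize such a problem, together with an estimate of what its BFS tree reveals.

**Algorithms on Dynamic Graphs.** Degeneracy of importance weights is a familiar phenomenon [17]. Feder and Mihail [16] show that the USTs containing an edge can be coupled with those avoiding it by a single swap. The obstacle in Theorem 4.1 is thus the uniform choice of the edge to cut. Peng et al. [18] maintain resistances on expanders by updating random walks, and prove conditional lower bounds for directed graphs.

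## 6 Conclusion

Path mapping needs only $O(\bar d\Delta/\epsilon^2)$ spanning trees. In the parameter ranges of Theorems 3.3 and 3.4, this is optimal up to a squared logarithm among tree-by-tree estimators, and up to a constant among sample averages under mean squared error. On dynamic graphs, link-cut with a uniformly chosen cut edge can require exponentially many samples.

Two questions remain open. One is whether the factor $\log^2M$ can be removed. The other is how large the query budget must be before the dependence on the diameter disappears.
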